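\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OldestR}{$\mathsf{Oldest}_\mathit{RND}$}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}

\title[Comparison strategies for the Robin Hood game]
{Comparison strategies for the Robin Hood game:
$k$ days of memory are worth up to $2k-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the \emph{Robin Hood} game, the Sheriff adds $s(i)$ labelled bags to a
cave on day $i$, and Robin takes out $r(i)$ bags that night. Robin's aim is
that no bag stays forever. Tsaban determined when the random oldest-first
strategy wins if Robin recognizes the bags of the last $k$ days, and
conjectured that no strategy independent of the label set does better.

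We study strategies which use only the relative order of the labels,
against an adaptive Sheriff with rational labels. If such a strategy wins
almost surely with a constant memory of $k\ge1$ days, then the random
oldest-first strategy wins almost surely with $2k-1$ days. This is sharp:
for each $k\ge2$ there are $r$ and $s$ for which a deterministic strategy of
this kind wins with $k$ days, while the random oldest-first strategy loses
almost surely with $2k-2$ days. The bound $2k-1$ extends to arbitrary
strategies, on any infinite label set, whose speed of winning does not
depend on the Sheriff's moves.
\end{abstract}

\maketitle

\section{Robin Hood and the Sheriff}\label{intro}

Let $r,s:\N\to\N$ satisfy $1\le r(i)<s(i)$ for all $i$, let $k\ge0$ be an
integer, and let $A$ be an infinite set. The game $RH(r,s,k,A)$ has a round
for each $i=1,2,\dots$:
\begin{enumerate}
\item During day $i$ the \emph{Sheriff} brings $s(i)$ bags to a cave, and
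gives them distinct labels from $A$ which have not been used before.
\item During night $i$ \emph{Robin} takes $r(i)$ bags away.
\end{enumerate}
Robin wins if no bag stays in the cave forever. The number $k$ is his
\emph{historical memory}. On night $i$ he knows $i$, the labels present,
and the arrival day of each bag present which came after day $i-k$. He knows
nothing else. A \emph{strategy} assigns to this information a probability
distribution on his moves, which is sampled with fresh coins. The Sheriff
knows the strategy and sees all earlier moves. The strategy \emph{wins
almost surely} if Robin wins with probability $1$ against every Sheriff, and
\emph{loses almost surely} if some Sheriff wins against it with probability
$1$.\footnote{In \cite{Ts}, losing almost surely means that the survival
probabilities of the individual bags have supremum $1$. This implies losing
almost surely in the present sense.} Write
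$$S(i)=\sum_{j=1}^i s(j),\qquad R(i)=\sum_{j=1}^i r(j),\qquad
L(i)=S(i)-R(i),$$
all three being $0$ for $i\le0$.

The game descends from a game of Gale, whose deterministic strategies were
investigated by set-theoretic methods in \cite{CL,Sc2,SW}. Gasarch, Golub
and Srinivasan \cite{GGS} determined when uniformly random removal wins.
Tsaban \cite{Ts} introduced bounded historical memory and the strategy
\OldestR{}. This strategy removes the oldest bags first, treats all bags of
days $\le i-k$ as equally old, and breaks ties uniformly at random. Put
$\tilde L(i)=\max\{0,S(i-k)-R(i-1)\}$. By \cite[Proposition 2.2 and Theorem
2.4]{Ts}, \OldestR{} wins every play if $\tilde L(i)\le r(i)$ infinitely
often. Otherwise it wins or loses almost surely according as
$\sum r(i)/\tilde L(i)$ diverges or converges. We use this result in the
following form.

\begin{prop}[Tsaban]\label{crit}
With memory $k$, \OldestR{} wins almost surely if
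$$\sum_{i>k}\frac{r(i)}{S(i-k)}=\infty,$$
and loses almost surely otherwise.
\end{prop}
\begin{proof}
In the divergent case, use $\tilde L(i)\le S(i-k)$. In the convergent case,
Kronecker's lemma gives $R(i)/S(i-k)\to0$. Hence $\tilde L(i)/S(i-k)\to1$,
and $\tilde L(i)>r(i)$ for large $i$.
\end{proof}

Tsaban conjectured that \OldestR{} is optimal among the strategies which
are independent of $A$ \cite[Conjecture 5.1]{Ts}. Some restriction is
needed, since for $A=\N$ Robin always wins by removing the smallest labels.
Independence of $A$ is not defined in \cite{Ts}. We consider two meanings:
the strategy uses only an ordering of the labels and works for every
ordering, or it uses the labels freely but its guarantees do not depend on
them. The two turn out to be equivalent. (We do not address the narrower
meaning in which even the order must be ignored.)

For such strategies we find how far Proposition \ref{crit} can be improved.
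For $k\ge1$, the denominator $S(i-k)$ can at best be replaced by
$S(i-2k+1)$ (Theorem \ref{lower}), and for suitable $r$ and $s$ all $k-1$
additional days are gained, without random bits (Theorem \ref{example}).
Thus, read in either of these ways, the conjecture is true for $k=1$ and
false for every $k\ge2$.

\section{Strategies which compare labels}

When $A$ is linearly ordered, the bags stand in a row, and the \emph{rank}
of a bag is its place in the row, counted from the left. Robin's \emph{view}
on night $i$ is the word which lists the arrival days of the bags from left
to right, with each day $\le i-k$ replaced by $*$. A \emph{comparison
strategy} chooses the ranks to be removed according to a distribution which
depends only on $i$ and the view. \OldestR{} is an example. Winning and
losing for comparison strategies always refer to $A=\Q$, where the Sheriff
can insert bags anywhere in the row. A comparison strategy which wins there
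wins on every linearly ordered set.

\begin{lem}\label{compact}
Fix a comparison strategy and a state of the game. Let
$F_1\supseteq F_2\supseteq\cdots$ be events, where $F_H$ depends only on the
ranks at which bags are inserted and removed up to night $H$. If for each
$H$ the Sheriff can achieve $\Pr(F_H)\ge\gamma$, then he can achieve
$\Pr(\bigcap_HF_H)\ge\gamma$.
\end{lem}
\begin{proof}
In terms of ranks, each player has finitely many moves at each turn. So the
deterministic strategies of the Sheriff form a product of finite sets, on
which $\Pr(F_H)$ is continuous. His random strategies are mixtures of these.
The closed sets $\{\Pr(F_H)\ge\gamma\}$ are therefore nonempty. They are
nested, so they have a common point.
\end{proof}

Call an arbitrary strategy \emph{uniformly winning} if for all $d\in\N$ and
$\eta>0$ there is $H$ such that, against every Sheriff, with probability at
least $1-\eta$ all bags of the first $d$ days are gone after night $H$. The
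next proof uses Ramsey's theorem in a way familiar from decision tree
complexity \cite{MSM}.

\begin{prop}\label{uniform}
For each infinite $A$, the following are equivalent.
\begin{enumerate}
\item Robin has a uniformly winning strategy in $RH(r,s,k,A)$.
\item Some comparison strategy with memory $k$ wins almost surely.
\end{enumerate}
\end{prop}
\begin{proof}
Assume (2) and order $A$ linearly. The strategy is uniformly winning by
Lemma \ref{compact}, applied to the events that some bag of the first $d$
days is present after night $H$.

Assume that $\sigma$ is as in (1), and identify a subset of $A$ with $\N$.
Fix $n$. For each $i\le n$, color each set of $L(i)+r(i)$ natural numbers by
the following table: for each view, and each set of $r(i)$ ranks, the
probability that $\sigma$ removes those ranks on night $i$ when these labels
are present, rounded down to a multiple of $1/n$. By Ramsey's theorem, there
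is an infinite $A_n\subseteq\N$ on which these $n$ finite colorings are
constant. Along a subsequence of the $n$'s, every table entry converges. The
limits define a comparison strategy $\tau$.

Given $d$ and $\eta$, take $H$ as provided by $\sigma$, and fix a Sheriff
playing against $\tau$. His first $H$ days can be imitated within any
$2^{S(H)}-1$ elements of $A_n$, by always choosing the middle label of the
relevant gap between used labels. Along our subsequence, the probability of
each of the finitely many plays of length $H$ under $\sigma$ tends to its
probability under $\tau$. Thus $\tau$ also clears the first $d$ days by
night $H$ with probability at least $1-\eta$.
\end{proof}

\section{The Sheriff hides a bag}

In this section $k\ge1$, and a comparison strategy with memory $k$ is fixed.
The \emph{position} after night $t$ is the word of arrival days of the
$L(t)$ remaining bags, with each day $\le t-k+1$ replaced by $*$. Robin's
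later behavior depends on the past only through this word.

Fix a horizon $H$. For $t\le H$ and a position $w$ after night $t$, let
$V_t(w,y)$ be the least probability, over all strategies of the Sheriff from
$w$, that the bag of rank $y$ is removed by night $H$. The optimal strategy
may depend on $y$. For $\delta,E\ge0$, say that $t$ is
\emph{$(\delta,E)$-safe} if
$$\sum_y\bigl(V_t(w,y)-\delta\bigr)^+\le E$$
for every position $w$ which can legally occur after night $t$. Here
$x^+=\max\{x,0\}$. Clearly, $H$ is $(0,0)$-safe.

The main point is part (2) of the following lemma, where the new value of
$E$ does not depend on the old one.

\begin{lem}\label{safe}
~\begin{enumerate}
\item If $p\le t\le H$ and $t$ is $(\delta,E)$-safe, then $p$ is
$(\delta,E+R(t)-R(p))$-safe.
\item If $p<t\le H-k+1$ and $t+k-1$ is $(\delta,E)$-safe, then $p$ is
$$\Bigl(\delta+\frac{3E}{S(t)-S(p)},\ 4\bigl(R(t+k-1)-R(p)\bigr)\Bigr)
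\text{-safe.}$$
\end{enumerate}
\end{lem}
\begin{proof}
Fix a position $w$ after night $p$, and a night $t'$ with $p\le t'\le H$.
Suppose that the Sheriff plays in some fixed, possibly random, way until
night $t'$, and then protects a given bag optimally. This shows that for
each set $T$ of bags of $w$,
\begin{equation}\label{basic}
\sum_{y\in T}\bigl(V_p(w,y)-\delta\bigr)\le R(t')-R(p)+\Ex G,
\end{equation}
where $G$ is the sum of $(V_{t'}-\delta)^+$ over the bags of $T$ which
survive night $t'$. For (1), take $t'=t$ and $T=\{y:V_p(w,y)>\delta\}$, and
use $G\le E$.

For (2), put $t'=t+k-1$, $a=S(t)-S(p)$ and $\rho=R(t')-R(p)$. Note that
$\rho\ge k$. Let
$$T=\{y:V_p(w,y)>\delta+3E/a\}.$$
We may assume that $n=|T|$ is positive. Put $f=\lfloor a/n\rfloor$. The
Sheriff chooses the labels for days $p+1,\dots,t'$ in advance. Of the $a$
bags of days $p+1,\dots,t$, he assigns $f$ to each $y\in T$. He puts $u_y$
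of them immediately to the left of $y$ and $f-u_y$ immediately to its right,
where the $u_y$ are independent and uniform on $\{0,\dots,f\}$. The other
$a-nf$ go to the right of all these bags. On each of the days
$t+1,\dots,t'$, all new bags go to the right of all previous ones.

In the final position $v$ all stars come first, followed by the days
$t+1,\dots,t'$ in order. So $v$ is determined by the numbers of bags removed
from these $k-1$ days, and it belongs to a fixed set of at most
$\binom{\rho+k-1}{k-1}\le4^\rho$ words.

The \emph{ideal rank} of a bag is the rank it would have after day $t'$ if
nothing were removed after night $p$. The ideal ranks of the bags of $T$ are
independent and uniform on fixed disjoint intervals of length $f+1>a/n$.
Suppose that the final ranks $y_1<\dots<y_h$ all hold bags of $T$. The ideal
ranks of these bags are $y_j+\Delta_j$, for some
$0\le\Delta_1\le\dots\le\Delta_h\le\rho$. There are
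$\binom{h+\rho}{h}\le2^{h+\rho}$ such sequences. Hence this event has
probability at most $2^{h+\rho}(n/a)^h$.

Put $g_v(y)=(V_{t'}(v,y)-\delta)^+$. Since $2^x\le1+x$ on $[0,1]$, $2^G$ is
at most the product of $1+g_v(y)$ over the final ranks $y$ of the surviving
bags of $T$. Expanding the product and summing over the possible $v$, we get
$$\Ex\,2^G\le\sum_v\sum_{h\ge0}2^\rho\Bigl(\frac{2n}a\Bigr)^h
\sum_{y_1<\dots<y_h}\prod_{j=1}^hg_v(y_j)\le8^\rho e^{2En/a}.$$
By Jensen's inequality, $\Ex G\le3\rho+3En/a$. Now \eqref{basic} gives
$$\sum_{y\in T}\bigl(V_p(w,y)-\delta-3E/a\bigr)\le4\rho.\qedhere$$
\end{proof}

\begin{lem}\label{finish}
Assume that infinitely many $d$ have the following property: for infinitely
many horizons $H$, $d$ is $(\delta,E)$-safe for some $\delta,E$ with
$\delta+E/L(d)\le1/2$. Then the strategy loses almost surely.
\end{lem}
\begin{proof}
Take such a $d$, and a position $w$ after night $d$. For each of these
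horizons, the average of $V_d(w,y)$ over $y$ is at most $1/2$. So some fixed
bag $y$ has $V_d(w,y)\le1/2$ for infinitely many horizons, and therefore for
all. By Lemma \ref{compact}, the Sheriff can keep this bag forever with
probability at least $1/2$. If it is removed, he waits for another such $d$
and starts again. With probability $1$, one of his attempts succeeds.
\end{proof}

Since $s$ may be very irregular, the days on which the Sheriff hides his bag
have to be chosen with some care.

\begin{lem}\label{schedule}
For each $u\ge1$ there are $0\le p<t\le u$ such that
$$S(t)-S(p)\ge\frac{S(u)}{4k},\qquad S(p+1)\ge\frac{S(u)}{4k},\qquad
S(t-k)\le4S(p-k+1).$$
\end{lem}
\begin{proof}
If some $t\le u$ has $s(t)\ge S(u)/(4k)$, take this $t$ and $p=t-1$.
Otherwise take $t=u$ and the largest $p$ with $S(p)\le S(u)/2$. Then
$S(p+1)>S(u)/2$, and $S(p-k+1)\ge S(p+1)-S(u)/4\ge S(u)/4$.
\end{proof}

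\begin{thm}\label{lower}
Let $k\ge1$, and assume that
$$\sum_{i\ge2k}\frac{r(i)}{S(i-2k+1)}<\infty.$$
Then every comparison strategy with memory $k$ loses almost surely.
\end{thm}
\begin{proof}
Denote the $i$th term by $\varepsilon(i)$. For $2k\le j'\le j$,
\begin{equation}\label{budget}
R(j)-R(j')\le S(j-2k+1)\sum_{j'<i\le j}\varepsilon(i).
\end{equation}
Every large enough $d\ge2k$ satisfies
$\theta:=\sum_{i>d}\varepsilon(i)\le1/(1000k)$ and, by Kronecker's lemma,
$L(d)\ge S(d)/2$. Fix such a $d$, and a horizon $H>d$.

Let $p_0=H$. Given $p_n\ge d$, apply Lemma \ref{schedule} to $u_n=p_n-k+1$
to obtain $p_{n+1}<t_n\le u_n$. Let $m$ be the last index with $p_m\ge d$.
Put $e_0=\delta_0=0$, and for $0\le n<m$ put
$$e_{n+1}=\sum_{p_{n+1}<i\le p_n}\varepsilon(i),\qquad
\delta_{n+1}=\delta_n+12k(16e_n+e_{n+1}).$$

We claim that $p_n$ is $(\delta_n,16e_nS(u_n))$-safe for each $n\le m$. This
holds for $n=0$. Assume it for some $n<m$. Since $p_{n+1}<t_n+k-1\le p_n$,
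Lemma \ref{safe}(1) and \eqref{budget} show that $t_n+k-1$ is
$(\delta_n,(16e_n+e_{n+1})S(u_n))$-safe. Apply Lemma \ref{safe}(2) to
$p_{n+1}$ and $t_n$. As $S(t_n)-S(p_{n+1})\ge S(u_n)/(4k)$, the first
parameter obtained is at most $\delta_{n+1}$. By \eqref{budget}, the second
is at most
$$4e_{n+1}S(t_n-k)\le16e_{n+1}S(u_{n+1}).$$
This proves the claim.

We have $\delta_m\le204k\theta$. By Lemma \ref{safe}(1) and \eqref{budget}
once more, $d$ is $(204k\theta,16\theta S(u_m))$-safe. Since $p_{m+1}<d$,
$$S(u_m)\le4kS(p_{m+1}+1)\le4kS(d)\le8kL(d).$$
As $204k\theta+128k\theta<1/2$, Lemma \ref{finish} applies.
\end{proof}

If $k=1$, or if $S(i+1)/S(i)$ is bounded, then the series in Proposition
\ref{crit} and Theorem \ref{lower} converge together. This gives the
following cases of the conjecture.

\begin{cor}\label{optimal}
Assume that $k=1$, or that $k\ge2$ and $S(i+1)/S(i)$ is bounded. If some
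comparison strategy with memory $k$ wins almost surely, then so does
\OldestR{} with memory $k$.
\end{cor}

\section{Comparisons help}

We now show that the loss of $k-1$ days in Theorem \ref{lower} cannot be
reduced.

\begin{thm}\label{example}
For each $k\ge2$ there are $r$ and $s$ such that a deterministic comparison
strategy with memory $k$ wins every play, while \OldestR{} with memory
$2k-2$ loses almost surely.
\end{thm}

Robin records the approximate location of the old bags in the cave itself,
by shortening runs of recent bags. If he keeps the record for $k-1$ nights,
he can afford to remove everything it points to. The Sheriff can destroy the
record only by making the row too simple to hold it. But in such a row the
old bags have a shorter description, and this cannot go on forever.

Coding the past into one's own moves is a known device in infinite games;
see, e.g., \cite{Sc1}. The random coloring in Lemma \ref{color} follows the
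idea of coding for a memory whose defects are known only to the writer
\cite{KT}.

\subsection*{The rates}
We will choose days $g_1<g_2<\cdots$, far apart, and powers of two
$\Gamma_1,\Gamma_2,\dots$. Let $q(i)=4^i$, except that $q(i)=\Gamma_n4^i$ on
the two \emph{exceptional days} $i=g_n-k$ and $i=g_n$. Define $s$ and $r$ by
$$S(i)=q(1)\cdots q(i),\qquad r(i)=\max\{1,\ 2^{-i}S(i-2k+2)\}\qquad(i\ge1).$$
Then $r(i)$ is a power of two, $r(i)<s(i)$, and $r(i)/S(i-2k+2)=2^{-i}$ for
large $i$. By Proposition \ref{crit}, \OldestR{} with memory $2k-2$ loses
almost surely.

Fix $g=g_n$ and $\Gamma=\Gamma_n$, and suppose for now that no exceptional
day follows $g$. We describe a \emph{campaign} which begins on night $g+k-1$
and, within a bounded number of nights, removes all bags which came before
day $g$. Put
$$c=k2^{k+3},\qquad W(i)=\frac{r(i+k)}{2^{k+2}}.$$
If $g_1$ is large enough in terms of $k$, the following hold for all
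$i\ge g+k-2$ and $j\ge g+k-1$, whatever $\Gamma$ is:
\begin{gather}
j>6c,\quad 2^{j^2/2+1}\le r(j)\le s(j)/2,\quad R(j)\le S(j-k+1),\label{r1}\\
2S(i-k+1)\le W(i),\qquad S(i)\le4^{ki}W(i),\label{r2}\\
r(j)^2>16cjS(j).\label{r3}
\end{gather}
Indeed, \eqref{r1} follows from $q(t)\ge4^t$ and $R(j)\le j+S(j-2k+2)$. For
\eqref{r2}, note that $W(i)=2^{-i-2k-2}S(i-k+2)$ and that no day after
$i-k+2$ is exceptional. For \eqref{r3}, the only possible exceptional day
among $j-2k+3,\dots,j$ is $g$, so $r(j)\ge S(j)/(\Gamma2^{4kj})$. Since
$S(j)\ge\Gamma^22^{j^2}$, we get $r(j)^2\ge2^{j^2-8kj}S(j)$.

\subsection*{Plans}
Call a bag \emph{$i$-old} if it came on a day $\le i-k+1$, and
\emph{$i$-recent} otherwise. The \emph{trace} of night $i$ is the binary
word which tells which bags are $i$-old in the row left by that night. Robin
can recover it from his view on night $i+1$. At any later moment, let $U_i$
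be the row formed by the remaining bags of days $\le i$. Robin recognizes
$U_i$ on the nights $i+1,\dots,i+k$.

A \emph{plan} is a triple $(i,N,B)$, where $i\ge g+k-2$, $N\ge1$,
$B\subseteq\{1,\dots,4^{ki}N\}$ and $|B|\le2^{k+1}N$. Its \emph{size} is
$N$. With $\lambda=\lceil W(i)/N\rceil$, its $b$th \emph{block} is
$\{(b-1)\lambda+1,\dots,b\lambda\}$. By \eqref{r2}, the first $4^{ki}N$
blocks cover all ranks of $U_i$. The plan is \emph{correct} at a given
moment if the rank in $U_i$ of each remaining $i$-old bag lies in a block
listed in $B$.

Let $N(i)$ be the least $N\ge1$ such that the $i$-old bags in the trace of
night $i$ are covered by at most $N$ intervals of total length at most
$W(i)$. Using singletons, we see that $N(i)\le S(i-k+1)\le W(i)$. For
$N=N(i)$ the intervals meet at most $W(i)/\lambda+2N\le4N$ blocks. So on
night $i+1$ Robin can \emph{start} a correct plan $(i,N(i),B)$ with
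$|B|\le4N(i)$.

On each of the nights $i+1,\dots,i+k-1$ he tries to pass the plan on to the
next night, keeping it correct and at most doubling $|B|$. If he succeeds
every time, then on night $i+k$ the listed blocks contain at most
$$2^{k+1}N\lambda\le2^{k+2}W(i)=r(i+k)$$
ranks. He then \emph{executes} the plan: he removes the bags of $U_i$ with
these ranks, and any others needed to complete his move. Since
$i-k+1\ge g-1$, this removes all bags which came before day $g$.

\subsection*{Passing a plan on}
For each night $j$, number the plans with $j-k<i<j$ by $0,1,2,\dots$, in
order of nondecreasing size. At most
$$kN\bigl(e4^{kj}\bigr)^{2^{k+1}N}\le2^{cjN}$$
of them have size at most $N$. So the number of a plan of size $N$ is less
than $M:=2^{cjN}$.

The \emph{reduced row} of night $j$ is the row Robin finds, without the
leftmost $r(j)/2+1$ bags of day $j$. Let $a_1,\dots,a_K$ be the lengths of
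its maximal runs of $j$-recent bags. Put $\rho=r(j)/2-1$, so that
$\rho\ge r(j)/3$. Let $D_x$ be the number of integer vectors
$(d_1,\dots,d_K)$ with $0\le d_l\le a_l$ and $\sum d_l=x$. Removing the
leftmost $d_l$ bags of the $l$th run, for each $l$, gives different traces
for different vectors.

Robin will use a fixed coloring $\chi_j$ of the possible traces of night $j$
by nonnegative integers. When he has to pass on a plan $(i,N,B)$ with number
$\mu$, he acts as follows.
\begin{enumerate}
\item[(A)] If $M\le r(j)/2$, he removes $\mu$ bags of day $j$ and the
rightmost $r(j)-\mu$ bags of $U_i$. The other ranks in $U_i$ do not change,
so the plan stays correct.
\item[(B)] If $M>r(j)/2$ and $D_\rho\ge M^4$, he passes to the reduced row
and removes $\rho$ more $j$-recent bags. He chooses them so that the color
of the resulting trace is the number of a correct plan $(i,N,B')$ with
$|B'|\le2|B|$.
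\item[(C)] Otherwise he \emph{abandons} the plan. He removes the leftmost
$r(j)/2$ bags of day $j$, and $r(j)/2$ bags of $U_i$.
\end{enumerate}
Moves (A) and (C) are possible because, by \eqref{r1},
$$|U_i|\ge S(j-k+1)-R(j-1)\ge r(j).$$

\begin{lem}\label{color}
There is a coloring $\chi_j$ for which move (B) is always possible.
\end{lem}
\begin{proof}
Color the traces independently, using the color $\mu\ge0$ with probability
$1/((\mu+1)(\mu+2))$. Fix a view on night $j$ and a plan $(i,N,B)$ which
fall under (B), with $N\le S(j)$ and $|B|\le2^{j-i+1}N$. Every plan which
Robin has to pass on satisfies these two bounds.

Consider one of the $D_\rho$ vectors. After the corresponding removals, the
survivors of a listed block have consecutive ranks in $U_i$, and so lie in
at most two blocks. Let $B'$ list all blocks so obtained. Then
$|B'|\le2|B|\le2^{k+1}N$, and $(i,N,B')$ is correct if $(i,N,B)$ was. Its
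number is less than $M$, and hence is the color of the resulting trace with
probability at least $1/(2M^2)$.

The $D_\rho$ traces are distinct. So the probability that no vector works is
at most
$$e^{-D_\rho/(2M^2)}\le e^{-M^2/2}\le e^{-r(j)^2/8}.$$
There are at most $(k+1)^{S(j)}2^{cjS(j)}\le e^{2cjS(j)}$ choices of a view
and a plan. By \eqref{r3}, some coloring works for all of them.
\end{proof}

Since $k\ge2$, on night $j+1$ Robin can count how many bags of day $j$ are
missing. If fewer than $r(j)/2$ are missing, the count is the number of his
plan. If more than $r(j)/2$ are missing, he reads the number from the color
of the trace. If exactly $r(j)/2$ are missing, the plan was abandoned, and
he starts a new one, of size $N(j)$. On night $g+k-1$ he starts a plan
without reading anything.

We settle all free choices by a fixed rule in terms of ranks. Robin's move
then depends only on the night and the view. After a plan has been executed,
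what he reads during the rest of the campaign may be meaningless, but the
campaign has already achieved its aim. Whenever the instructions cannot be
followed, and outside the campaigns, he removes the leftmost bags.

\subsection*{The Sheriff runs out of obstructions}

\begin{lem}\label{descent}
Assume that a plan of size $N$ is abandoned on night $j$.
\begin{enumerate}
\item $N(j)\le1+r(j)\,2^{12cjN/r(j)}$.
\item If $r(j)\ge2^{18cj}N$, then $N(j)<N$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\beta=4cjN$, so that $D_\rho<2^\beta$. The $D_x$ are the coefficients
of $\prod_l(1+z+\dots+z^{a_l})$. A product of symmetric unimodal polynomials
with nonnegative coefficients is symmetric and unimodal \cite{St}. The
degree of ours is at least $s(j)-r(j)\ge2\rho$, so
\begin{equation}\label{few}
D_x<2^\beta\qquad\text{for all }x\le\rho.
\end{equation}
The row left by move (C) arises from the reduced row by restoring one
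$j$-recent bag and deleting some others. Therefore, by \eqref{r2},
$N(j)\le n$ whenever the $j$-old bags of the reduced row are covered by at
most $n\ge1$ intervals of total length less than $2S(j-k+1)$.

(1) The $j$-old bags form at most $K+1$ intervals, so $N(j)\le K+1$. If
$K>\rho$, then $(K/\rho)^\rho\le\binom K\rho\le D_\rho<2^\beta$. In either
case $K\le\rho2^{\beta/\rho}$. Now use $r(j)/3\le\rho\le r(j)$.

(2) Put $\ell=2^{16cj}$ and $h=\lceil N/4\rceil$. The assumption gives
$2\beta\ell\le r(j)/3\le\rho$. If $K\ge2\beta$, then
$D_\beta\ge\binom{2\beta}\beta\ge2^\beta$, contrary to \eqref{few}. Thus
$K<2\beta$.

Suppose that $2h$ runs have length at least $\ell$. Group them in pairs, and
remove $\ell$ bags from each pair, in any of $\ell+1$ ways. This gives
$D_{h\ell}\ge\ell^h\ge2^\beta$. Since $h\ell\le\rho$, this also contradicts
\eqref{few}.

So at most $2h-1$ runs have length at least $\ell$. Their complement
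consists of at most $2h$ intervals, contains all $j$-old bags, and has total
length at most
$$S(j-k+1)+2\beta\ell<2S(j-k+1).$$
Hence $N(j)\le2h\le(N+3)/2$. Finally, move (A) did not apply, so
$2^{cjN}>r(j)/2\ge2^{j^2/2}$. By \eqref{r1} we get $N>3$, and $N(j)<N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
It remains to choose $\Gamma$ and $g_{n+1}$. Put $Z=S(g-1)$. The first plan
has size at most $Z$. For the $k-1$ nights $j=g+k-1,\dots,g+2k-3$, the ratio
$$Z/r(j)=2^j\prod_{t=j-2k+3}^{g-1}4^t\ge1$$
involves no exceptional day. By Lemma \ref{descent}(1), a plan of size at
most $xZ$ which is abandoned on such a night is replaced by one of size at
most
$$\bigl(1+2^{12cjxZ/r(j)}\bigr)Z.$$
This happens at most $k-1$ times. So there is an integer $F$, depending only
on $g$ and $k$ \emph{and not on $\Gamma$}, such that every plan started by
night $g+2k-2$ has size at most $FZ$.

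For $j\ge g+2k-2$ we have
$$r(j)/Z=\Gamma\,2^{-j}\prod_{t=g}^{j-2k+2}4^t.$$
The logarithm of the product is quadratic in $j$. We can therefore choose
$\Gamma$ so large that $r(j)\ge2^{18cj}FZ$ for all these $j$. By Lemma
\ref{descent}(2), each plan abandoned from night $g+2k-2$ on is replaced by
a strictly smaller one.

Consequently, at most $k-1+FZ$ plans are abandoned before one is executed.
Whatever the Sheriff does, a plan is executed by night $g+k(FZ+k+1)$. End
the campaign on that night, and choose $g_{n+1}$ so that $g_{n+1}-k$ comes
later. Everything used up to night $j$ depends only on $q(1),\dots,q(j)$, so
the later exceptional days do not affect this campaign. The $n$th campaign
removes all bags which came before day $g_n$, and Robin wins.
\end{proof}

We can now state exactly what $k$ days are worth.

\begin{cor}\label{exact}
Let $k\ge1$ and $m\ge0$, and let $A$ be infinite. The following are
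equivalent.
\begin{enumerate}
\item For all $r$ and $s$, if some comparison strategy with memory $k$ wins
almost surely, then so does \OldestR{} with memory $m$.
\item For all $r$ and $s$, if Robin has a uniformly winning strategy in
$RH(r,s,k,A)$, then \OldestR{} with memory $m$ wins almost surely.
\item $m\ge2k-1$.
\end{enumerate}
\end{cor}
\begin{proof}
(1) and (2) are equivalent by Proposition \ref{uniform}. The terms of the
series in Proposition \ref{crit} increase with the memory. So (3) implies
(1) by Theorem \ref{lower}, and for $k\ge2$ the converse follows from
Theorem \ref{example}. For $k=1$ and $m=0$, take $S(i)=2^{i(i+1)}$ and
$r(i)=\max\{1,S(i-1)\}$. Then \OldestR{} wins with memory $1$ and loses with
memory $0$, as in \cite[Corollary 3.2]{Ts}.
\end{proof}

\section{Historical memory still helps}

The hierarchy of \cite[Corollary 3.2]{Ts} separates memory $k+1$ from memory
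$k$ for the strategy \OldestR{}. In view of Theorem \ref{example}, one may
suspect that comparisons can always make up for a single missing day. They
cannot.

\begin{thm}
For each $k\ge1$ there are $r$ and $s$ such that \OldestR{} with memory
$k+1$ wins every play, while every comparison strategy with memory $k$ loses
almost surely. In particular, for no infinite $A$ does Robin have a
uniformly winning strategy in $RH(r,s,k,A)$.
\end{thm}
\begin{proof}
Let $s(nk)=4^n(S(nk-1)+k)$ for $n\ge1$, and $r(nk)=S((n-1)k-1)$ for $n\ge3$.
All other values of $s$ are $2$, and all other values of $r$ are $1$. With
memory $k+1$ we have $\tilde L(nk)\le r(nk)$ for $n\ge3$, so \OldestR{} wins
every play.

Fix a comparison strategy with memory $k$. For $n\ge3$, put
$$\rho_n=R((n+1)k-1)-R(nk-1)=r(nk)+k-1\le4^{1-n}s((n-1)k).$$
Take a horizon $H$ with $k$ dividing $H+1$. By downward induction, $nk-1$ is
$(16\cdot4^{-n},4\rho_n)$-safe whenever $n\ge3$ and $nk-1\le H$. Indeed,
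Lemma \ref{safe}(2), with $p=nk-1$ and $t=nk$, gives the second parameter
$4\rho_n$ and the first parameter
$$16\cdot4^{-n-1}+\frac{12\rho_{n+1}}{s(nk)}\le16\cdot4^{-n}.$$
Since $L(nk-1)\ge s((n-1)k)/2$, for $n\ge4$ we have
$$16\cdot4^{-n}+\frac{4\rho_n}{L(nk-1)}\le48\cdot4^{-n}<\frac12.$$
Apply Lemma \ref{finish}, and then Proposition \ref{uniform}.
\end{proof}

\section{Open problems}

The rates in Theorem \ref{example} have rare but very large jumps. By
Corollary \ref{optimal}, unbounded ratios $S(i+1)/S(i)$ are unavoidable.

\begin{prob}
Let $k\ge2$. For which $s$ is there an $r$ such that some comparison
strategy with memory $k$ wins almost surely, while \OldestR{} with memory
$k$ does not? Is $s(i)=(i+1)!$ an example?
\end{prob}

Lemma \ref{schedule} uses the assumption that the memory is constant.

\begin{prob}
Find the analogue of Corollary \ref{exact} for the unbounded memory
functions $b(i)$ of \cite{Ts}.
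\end{prob}

\end{document}
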